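# Robust option pricing with a large variance budget: Kearns and Saul meet Black and Scholes

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeMarzo, Kremer and Mansour (2016) define the optimal arbitrage bound for a European call when the only restriction on the stock is that its squared log returns sum to at most $q^2$. We determine, up to constant factors, how far this bound lies below the stock price when $q$ is large. At the money the gap is of order $q^{-3}e^{-q^2/8}$, against $q^{-1}e^{-q^2/8}$ under Black–Scholes, so the worst-case implied variance is $q^2+16\ln q+O(1)$. For log-moneyness $O(q^2)$ we find both the exponential rate and the power of $q$ in closed form. The exponent varies continuously with the strike, between 3 and 1. If log returns are also capped at $\delta\le1$ in absolute value and log-moneyness is $O(q)$, the worst-case implied variance is $q^2+16\ln(1+\delta q)+O(1)$, uniformly in $\delta$. The lower bounds on the price come from an explicit jump process and are matched by explicit hedges.

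*JEL classification:* C73; D81; G13

*Keywords:* Option pricing; Arbitrage bounds; Quadratic variation; Regret minimization; Implied volatility

## 1. Introduction

A line of research connecting game theory and finance prices options against an adversary who selects the stock's path. If the adversary is unrestricted, no hedge for a call is cheaper than the stock itself (Merton, 1973). DeMarzo, Kremer and Mansour (2016), henceforth DKM, impose one restriction: the squared log returns may sum to at most $q^2$. They derive a closed-form bound from gradient strategies, and they characterize the optimal bound $V^*(S,K,q^2)$, for stock price $S$ and strike $K$, by a recursion that they solve numerically.

How much can any hedge gain from this restriction? For $q<0.5$, DKM report that a process with a single jump comes numerically within 1% of $V^*$. But the budget grows with the life of the option, and for large budgets their formulas say little. At the money, the gradient bound exceeds the stock price once $q>\sqrt2\ln2$, and the single-jump price eventually falls below Black–Scholes.

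We answer the question for large budgets by estimating the *discount* $S-V^*$, the amount by which Merton's bound can be improved. Fix any $M\ge1$. We write $A\asymp B$ when $A/B$ lies between two positive constants that depend only on $M$. Our results are as follows.

1) Suppose $q\ge1$ and $|\ln(S/K)|\le Mq^2$. Define $t$ by $\ln(S/K)=q^2(\sinh 2t-2t)/(8t^2)$. Then
$$S-V^*\asymp\sqrt{SK}\;q^{-\theta}\exp\Big(-\frac{q^2}{8}\,\frac{\sinh^2t}{t^2}\Big),\qquad \theta=\frac{t\tanh^2t}{t-\tanh t}.\tag{1}$$
Values at $t=0$ are limits. In particular, $1-V^*(1,1,q^2)\asymp q^{-3}e^{-q^2/8}$.

2) The lower bound on $V^*$ comes from an explicit martingale that drifts toward the strike and jumps away from it. Near the money, each jump is about 24 times the ratio of log-moneyness to the remaining budget.

3) Suppose $q\ge1$ and $|\ln(S/K)|\le Mq$, and let every log return be at most $\delta\le1$ in absolute value. The optimal bound $V_\delta$ then satisfies
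$$S-V_\delta\asymp\sqrt{SK}\;\frac{e^{-q^2/8}}{q\,(1+\delta q)^2},\tag{2}$$
with constants independent of $\delta$.

4) In both ranges we obtain the worst-case implied variance up to a bounded error. In the setting of (2), it stays within a bounded distance of $q^2$ exactly when $\delta q$ stays bounded.

### 1.1. Relationship to concentration and controlled martingales

The exponential rate in (1) is the Legendre transform of the constant in the inequality of Kearns and Saul (1998); see also Berend and Kontorovich (2013). We need that inequality with its remainder term. We derive it from the concavity of $\ln\cosh\sqrt z$, the fact behind the variational bound of Jaakkola and Jordan (2000).

The power of $q$ is the more delicate part. For sums of independent, identically distributed variables, the prefactor of Bahadur and Ranga Rao (1960) corresponds to $\theta=1$. Gurel-Gurevich et al. (2014) and Armstrong and Zeitouni (2016) show that controlling the variance of a martingale can change the exponent in its local limit behavior. Our comparison argument is of the same type as theirs, and Armstrong and Zeitouni also bend an approximate solution by a decaying power of time to obtain strict inequalities. The mechanism here is different. Total variance is bounded, the control is the size of the jumps, and the exponent is an explicit function of the strike.

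Stolyarov et al. (2021) obtain sharp bounds for martingales whose squared *additive* increments have a bounded sum. In that problem all budgets are equivalent under rescaling, so there is no separate large-budget regime.

### 1.2. Relationship to the option pricing literature

Regret-based price bounds originate with DeMarzo et al. (2006), and Gofer and Mansour (2011) extend them to exotic options. Abernethy et al. (2012, 2013) prove convergence to Black–Scholes in related games, with the variance budget fixed and a cap on returns that tends to zero. Estimate (2) lets the budget and the cap vary together.

Within a given stochastic model, Tehranchi (2009) relates long-maturity implied variance to $E\min\{S_T,K\}$. Forde and Jacquier (2011) study log-strikes proportional to maturity in the Heston model. We use the same quantity and the same scaling, but take the worst case over models.

Table 1 compares our result with the earlier estimates known to us.

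**Table 1.** Estimates of the at-the-money discount $1-V^*(1,1,q^2)$.

| Source | Direction | Estimate |
|---|---|---|
| Merton (1973) | at least | $0$ |
| Gradient strategy (DKM, Proposition 4) | at least | $2-e^{q/\sqrt2}$ |
| Single jump (DKM, Proposition 10) | at most | $1-\tanh(q/2)\sim2e^{-q}$ |
| Black and Scholes (1973) | at most | $\sqrt{8/\pi}\;q^{-1}e^{-q^2/8}$ |
| **This paper** ($q\ge1$) | **both, up to constants** | $q^{-3}e^{-q^2/8}$ |

## 2. Potentials and option bounds

### 2.1. The trading model

There is a bond with zero interest and a stock with prices $S_0,S_1,\dots$. Throughout, $r_n=\ln(S_n/S_{n-1})$ is the *log* return. For $\delta\in(0,\infty]$, a path of any finite length $N$ is *admissible* if $\sum r_n^2\le q^2$ and $|r_n|\le\delta$ for all $n$.

Let $V_\delta(S,K,q^2)$ be the infimal cost of a self-financing strategy that is worth at least $(S_N-K)^+$ at the end of every admissible path. Then $V^*=V_\infty$. Our hedges do not use $N$, and our price processes have finitely many periods. The estimates therefore also hold if $V^*$ is defined as the limit of DKM's $N$-period values.

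By homogeneity we take $K=1$. Write $x=\ln S$, $v=q^2$ and
$$U_\delta(x,v)=S-V_\delta(S,1,v).$$
As trading proceeds, $(x,v)$ denotes the current log price and the remaining budget. A return $r$ moves this state to $(x+r,v-r^2)$.

A self-financing strategy has zero expected gain when prices form a martingale. Hence any martingale with finitely many paths, all admissible, gives
$$U_\delta(x,v)\le E\min\{S_N,1\}.\tag{3}$$
A constant price gives $U_\delta\le\min\{e^x,1\}=e^{x/2-|x|/2}$.

Binomial trees with returns $\pm\sqrt{v/N}$ are admissible for large $N$. For these trees, the right side of (3) converges to its Black–Scholes value (Cox et al., 1979), so
$$U_\delta(x,v)\le U_{BS}(x,v)=\frac{e^{x/2-v/8}}{\sqrt{2\pi v}}\int_{\mathbb R} e^{-|z|/2-(z-x)^2/(2v)}\,dz.\tag{4}$$
Since $-(z-x)^2/(2v)\le b(z-x)+b^2v/2$, we also have
$$U_{BS}(x,v)\le\frac{\exp(x/2-bx-v/8+b^2v/2)}{(1/4-b^2)\sqrt{2\pi v}}\qquad\text{for }|b|<\tfrac12.\tag{5}$$

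### 2.2. Trading with a potential

For $|b|\le\frac12$, a portfolio with weight $w=\frac12-b$ in the stock has gross return
$$1+w(e^r-1)=e^{r/2}\big(\cosh\tfrac r2-2b\sinh\tfrac r2\big).$$
Its log return equals $wr+r^2h(b,r)$, where
$$h(b,r)=\frac{\ln\big(\cosh\frac r2-2b\sinh\frac r2\big)+br}{r^2}.$$
The function $h$ extends smoothly to $r=0$, with $h(b,0)=\frac18-\frac{b^2}2$.

A *potential* is a function $\psi(x,v)$ that is differentiable in $x$, with $|\psi_x|\le\frac12$ at the states where it is used. Put $W=e^{x/2-\psi}$, and for $r\ne0$ define
$$D(r)=\frac{\psi(x,v)+r\psi_x(x,v)-\psi(x+r,v-r^2)}{r^2},\qquad \Gamma(r)=D(r)-h(\psi_x,r).$$
With $w=\frac12-\psi_x(x,v)$, these definitions give the identity
$$W(x+r,v-r^2)=W(x,v)\,\big(1+w(e^r-1)\big)\,e^{r^2\Gamma(r)}.\tag{6}$$
The hedger needs $\Gamma\ge0$ for every return. The adversary looks for a return with $\Gamma<0$.

**Proposition 1.** *Let $\psi$ be a potential on $\{v\ge v_0\}$ with $\psi\ge|x|/2-1$. Suppose $\Gamma(r)\ge0$ whenever $0<|r|\le\delta$ and $v-r^2\ge v_0$. Then $U_\delta(x,v)\ge e^{-1}W(x,v+v_0)$ for all $x$ and all $v\ge0$.*

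**Proof.** Start a portfolio with wealth $G_0=e^{-1}W(x,v+v_0)$. In state $(x_n,v_n)$, hold weight $\frac12-\psi_x(x_n,v_n+v_0)$ in the stock. By (6) and induction,
$$G_n\le e^{-1}W(x_n,v_n+v_0)\le\min\{S_n,1\}.$$
One share of stock less this portfolio is therefore always worth at least $(S_n-1)^+$. Its cost is $S-G_0$. □

### 2.3. The worst return for a given portfolio

Write $b=\frac12\tanh t$ and define
$$c(b)=\frac{\tanh t}{8t},\qquad c(0)=\tfrac18,\qquad c(\pm\tfrac12)=0.$$
The Kearns–Saul inequality states that $h(b,r)\le c(b)$. We use the following exact form.

**Proposition 2.** *There is a continuous, strictly positive function $m$ on $\mathbb R^2$ such that, for $b=\frac12\tanh t$,*
$$h(b,r)=c(b)-m(t,r)\,(r-4t)^2.\tag{7}$$
*For all $|b|\le\frac12$ and $r\neq0$, we have $h(b,r)\le\min\{c(b),1/|r|\}$.*

**Proof.** The product formula for $\cosh$ gives
$$L(z):=\ln\cosh\sqrt z=\sum_{k\ge1}\ln\Big(1+\frac{z}{\pi^2(k-1/2)^2}\Big).$$
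Thus $L''$ is continuous and negative on $[0,\infty)$. Let $z_0=t^2$ and $z_1=(t-r/2)^2$, so that $z_1-z_0=r(r-4t)/4$. Then
$$r^2h(b,r)=L(z_1)-L(z_0)+br,\qquad L'(z_0)(z_1-z_0)=c(b)r^2-br.$$
Taylor's formula yields (7) with
$$m(t,r)=-\frac1{16}\int_0^1(1-u)\,L''\big((1-u)z_0+uz_1\big)\,du.$$
Also $h(\pm\frac12,r)=0$. Finally, each of the two terms in the numerator of $h$ is at most $|r|/2$. □

Differentiating $c$ gives
$$-c'(b)=Y(t):=\frac{\sinh2t-2t}{8t^2}=\frac t6+\frac{t^3}{30}+\cdots.$$
The series has positive coefficients. Hence $c$ is strictly concave, and $Y$ has a smooth inverse $t(y)$ on $\mathbb R$ with $|t(y)|\le6|y|$. Define
$$J(y)=\max_{|b|\le1/2}\{c(b)+by\}.\tag{8}$$
The unique maximizer is $b=\frac12\tanh t(y)$. In particular, $J(y)\ge\frac18$ and $J(y)>|y|/2$. Substituting $t=t(y)$, and using $Y'(t)=\cosh^2t\,(t-\tanh t)/(2t^3)$, we obtain
$$J(y)=\frac{\sinh^2t}{8t^2},\qquad J'(y)=\frac{\tanh t}2,\qquad J''(y)=\frac{t^3}{\cosh^4t\,(t-\tanh t)}.$$
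Because $1+4ty=\sinh(2t)/(2t)$, the exponent in (1) is
$$\theta(y):=J''(y)\,(1+4ty)^2=\frac{t\tanh^2t}{t-\tanh t}.\tag{9}$$

This function is smooth and even, with $\theta(0)=3$ and limit 1 at infinity. For $t>0$, the inequality $\tanh t>t/\cosh^2t$ shows that $\theta>1$. It also shows that $3(t-\tanh t)-t\tanh^2t$ is increasing, so $\theta\le3$. The latter bound rearranges to
$$c(b)\le\tfrac18-\tfrac{b^2}6.\tag{10}$$

### 2.4. A family of potentials

Both sides of (1) rest on one expansion. Let $0<\ell\le M$ and $\varepsilon=\pm1$. Write $y=x/v$ and $\tau=\ell^2v$, and consider
$$\psi(x,v)=vF(y)+\tfrac12\Theta(y)\ln\tau-\varepsilon\,\tau^{-1/2}.\tag{11}$$
The scale $\ell$ will let us handle small jump caps. Setting $\eta=\Theta'(y)\ln\tau/(2v)$, we have
$$\psi_x=F'(y)+\eta,\qquad \psi_v=F(y)-y\psi_x+\frac{\Theta(y)+\varepsilon\tau^{-1/2}}{2v}.\tag{12}$$

**Proposition 3.** *Fix $R$ and $C_0$, and let $0<|r|\le R$. Suppose that the following hold along the segment from $(x,v)$ to $(x+r,v-r^2)$:*

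- *$F$ and $\Theta$ are smooth, and $|F''|,|F'''|\le C_0$;*
- *$|\Theta^{(j)}|\le C_0\ell^{-j}$ for $j=0,1,2$;*
- *$F''$ and $\Theta'$ vanish, together with their derivatives, where $|y|\ge C_0$.*

*Then for large $\tau$,*
$$D(r)=F(y)-y\psi_x+\frac{\Theta(y)-F''(y)(1+yr)^2+\varepsilon\tau^{-1/2}}{2v}+O\Big(\frac{\ln\tau}{v\tau}\Big).\tag{13}$$
*If also $|y|\le C_0$ and $F=J$ near $y$, put $t=t(y)$. Then $\psi_x=\frac12\tanh\tilde t$ with $\tilde t=t+O(|\eta|)$, and*
$$\Gamma(r)=m(\tilde t,r)(r-4\tilde t)^2+\frac{\Theta(y)-\theta(y)+\varepsilon\tau^{-1/2}}{2v}+O\Big(\frac{|r-4t|}v+\frac{\ln^2\tau}{v\tau}\Big).\tag{14}$$
*The implied constants and the threshold for $\tau$ depend only on $M$, $R$ and $C_0$.*

**Proof.** Since $v\ge\tau/M^2$, the budget stays above $v/2$ along the segment when $\tau$ is large. The same inequality gives $v^{-2}=O(1/(v\tau))$.

The second derivative of $vF(x/v)$ in the direction $(r,-r^2)$ is $r^2F''(y)(1+yr)^2/v$, and its third partial derivatives are $O(v^{-2})$. The other two terms of (11) have second partial derivatives of size $O(\ell^{-2}v^{-2}\ln\tau)=O(\ln\tau/(v\tau))$. The segment has length $O(|r|)$. Taylor's formula and (12) now give (13).

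For the second claim, note that $\eta^2=O(\ln^2\tau/(v\tau))$. Thus $\psi_x$ stays in a compact subset of $(-\frac12,\frac12)$, and $\tilde t=t+O(|\eta|)$. Because $J'(y)$ is an interior maximizer in (8),
$$J(y)-y\psi_x-c(\psi_x)=O(\eta^2).$$
By (9), $J''(y)(1+yr)^2=\theta(y)+O(|r-4t|)$. Subtracting (7) from (13) gives (14). □

## 3. Optimal bounds for large budgets

From here on, $C$ denotes a positive constant that depends only on $M$ and may change from line to line.

### 3.1. A nearly worst-case price process

In DKM's Proposition 10, the stock drifts toward the strike, and the drift is compensated by a rare jump that uses the whole budget. We keep the combination of drift and jumps. Our process, however, spends the budget over many jumps and resets their size every period.

**Proposition 4.** *There is $\tau_0$, depending only on $M$, with the following property. If $0<\ell\le M$, $|x|\le\ell v$ and $\ell^2v>\tau_0$, then*
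$$U_{100\ell}(x,v)\le C\,\ell\,(\ell^2v)^{-\theta(y)/2}\,e^{x/2-vJ(y)},\qquad y=x/v.$$

**Proof.** *The process.* In state $(x,v)$, let $\bar y$ be the point of $[-4\ell,4\ell]$ nearest to $y=x/v$, and put $t=t(\bar y)$. Let $\iota=1$ if $x\ge0$ and $\iota=-1$ otherwise. While $\tau=\ell^2v>\tau_0$, the next return takes one of the two values
$$r_{\mathrm j}=4t+\frac{\iota}{v}\quad\text{(jump)},\qquad r_{\mathrm d}=-\frac{\iota}{v^3}\quad\text{(drift)}.\tag{15}$$
These have opposite signs. Choose their probabilities so that $p_{\mathrm j}|e^{r_{\mathrm j}}-1|=p_{\mathrm d}|e^{r_{\mathrm d}}-1|$, which makes the price a martingale.

For large $\tau_0$ we have $1/v\le\min\{\ell,1\}$. Both returns are then at most $97\ell\le R:=97M$ in absolute value. If $q^2$ is the initial budget, each period spends at least $q^{-12}$. This stage therefore ends after boundedly many periods. For large $\tau_0$, it ends with $\tau\in[\tau_0/2,\tau_0]$.

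*The potential.* Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Use (11) with
$$\varepsilon=-1,\qquad F(y)=\max_{|b|\le J'(4\ell)}\{c(b)+by\},\qquad\Theta(y)=\theta(y)\chi(y/\ell).$$
The maximizer is $b=J'(\bar y)=F'(y)$, and $F=J$ on $[-4\ell,4\ell]$. Since $|F'|\le J'(4M)<\frac12$, we have $|\psi_x|\le\frac12$ for large $\tau$. We claim that, for large $\tau$,
$$\Gamma(r_{\mathrm j})\le-\frac1{4v\sqrt\tau},\qquad\Gamma(r_{\mathrm d})\le C.\tag{16}$$

Suppose first that $|y|\le3\ell$. Since $\ell v\ge\tau/M$ is large, the segment to either successor state stays in $\{|y|<4\ell\}$, and (14) applies. We have $\Theta\le\theta$, $|r_{\mathrm j}-4t|=1/v$ and $(r_{\mathrm j}-4\tilde t)^2=O(v^{-2}+\eta^2)$. Hence
$$\Gamma(r_{\mathrm j})\le-\frac1{2v\sqrt\tau}+O\Big(\frac{\ln^2\tau}{v\tau}\Big).$$
Formula (14) also shows that $\Gamma(r_{\mathrm d})$ is bounded.

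Suppose next that $|y|>3\ell$. Both successor states have $|y|>2\ell$, so $\Theta$ vanishes at all three states and $\psi_x=b$. Use this same $b$ as a candidate in the maximum defining $F$ at the successor state. Together with the convexity of $v\mapsto\tau^{-1/2}$, this gives
$$D(r)\le c(b)-\frac1{2v\sqrt\tau}$$
for both returns. By (7), $h(b,r_{\mathrm j})=c(b)-O(v^{-2})$, and $h(b,r_{\mathrm d})$ is bounded. This proves (16).

*The supermartingale property.* Let $W^+$ be the value of $W$ after one period. The factors $1+w(e^r-1)$ in (6) have mean one and lie in $[e^{-R},e^R]$. Therefore (16) gives
$$\frac{EW^+}{W}-1=E\Big[\big(1+w(e^r-1)\big)\big(e^{r^2\Gamma(r)}-1\big)\Big]\le-\frac{p_{\mathrm j}r_{\mathrm j}^2}{Cv\sqrt\tau}+Cp_{\mathrm d}r_{\mathrm d}^2.$$
The martingale condition implies $p_{\mathrm j}|r_{\mathrm j}|\ge p_{\mathrm d}|r_{\mathrm d}|/C$, and $|r_{\mathrm j}|\ge1/v$. The last expression is thus at most
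$$p_{\mathrm d}|r_{\mathrm d}|\Big(-\frac1{Cv^2\sqrt\tau}+\frac C{v^3}\Big).$$
This is negative for large $\tau$, because $v/\sqrt\tau\ge\sqrt\tau/M^2$. Fix $\tau_0$ large enough for all the preceding steps. Then $W$ is a supermartingale during the first stage.

*The remaining budget.* When the first stage ends, $v\asymp\ell^{-2}$. The maximizer $b$ satisfies $|b|\le\min\{12\ell,J'(4M)\}$, so $b^2v\le C$ and $\frac14-b^2\ge1/C$. Moreover,
$$\psi\le c(b)v+bx+C\le v/8+bx+C.$$
By (5), $U_{BS}\le C\ell W$ at each of the finitely many stopping states.

From each stopping state, spend the remaining budget on a sufficiently fine binomial tree. Pad the paths to a common length with zero returns. By (3) and the supermartingale property, $U_{100\ell}\le C\ell W$ at the initial state. There $|y|\le\ell$, so $F(y)=J(y)$ and $\Theta(y)=\theta(y)$. □

### 3.2. A matching super-replicating portfolio

No price process improves on Proposition 4 by more than a constant factor. To show this we need a hedge that survives every jump, including one that spends the entire budget.

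**Proposition 5.** *If $v\ge1$ and $|x|\le Mv$, then $U_\infty(x,v)\ge C^{-1}v^{-\theta(y)/2}e^{x/2-vJ(y)}$, where $y=x/v$.*

**Proof.** Let $\zeta$ be smooth and nondecreasing, equal to 0 on $[0,M+1]$ and to 1 on $[M+2,\infty)$. Define an even function $F$ by $F(0)=J(0)$ and
$$F'(y)=(1-\zeta(y))J'(y)+\tfrac12\zeta(y)\qquad(y\ge0).$$
Then $F$ is smooth and convex, $|F'|\le\frac12$, and $F\ge J$ with equality for $|y|\le M+1$. For $|y|\ge M+2$ we have $F(y)=|y|/2+\gamma$, where $\gamma>0$ because $J(y)>|y|/2$. By convexity, $F-yF'\ge\gamma$ everywhere.

Put $R=4/\gamma$. Since $F''$ has compact support, we can choose $B\ge3$ such that
$$F''(y)(1+yr)^2\le B\qquad\text{for all }y\text{ and all }|r|\le R.$$
Let $\Theta\ge\theta$ be smooth, equal to $\theta$ for $|y|\le M$ and to $B$ for $|y|\ge M+1$. Use (11) with $\ell=1$ and $\varepsilon=1$.

The term $\eta$ vanishes for $|y|\ge M+1$ and tends to zero uniformly as $v\to\infty$. So for large $v_0$ and all $v\ge v_0$, equations (11) and (12) give
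$$|\psi_x|\le\tfrac12,\qquad\psi_v\ge\tfrac\gamma2,\qquad\psi\ge\tfrac{|x|}2-1.\tag{17}$$
We check that $\Gamma(r)\ge0$ whenever $v-r^2\ge v_0$.

*Case 1: $|r|>R$.* By (17), $D(r)\ge\gamma/2-1/|r|$. Proposition 2 then gives $\Gamma(r)\ge\gamma/2-2/|r|\ge0$.

*Case 2: $|r|\le R$ and $|y|\ge M+1$.* By Proposition 2 and (8),
$$h(\psi_x,r)\le c(\psi_x)\le J(y)-y\psi_x\le F(y)-y\psi_x.$$
Since $\Theta(y)=B$, equation (13) yields $\Gamma(r)\ge\frac12v^{-3/2}-Cv^{-2}\ln v$.

*Case 3: $|r|\le R$ and $|y|<M+1$.* Here (14) applies, and $m(\tilde t,r)\ge1/C$ by compactness. Put $z=|r-4\tilde t|$. Then $|r-4t|\le z+Cv^{-1}\ln v$, so
$$\Gamma(r)\ge\frac{z^2}C-\frac{Cz}v+\frac1{2v^{3/2}}-\frac{C\ln^2v}{v^2}.$$
The first two terms sum to at least $-Cv^{-2}$.

Thus $\Gamma\ge0$ in all three cases once $v_0$ is large, and Proposition 1 gives $U_\infty(x,v)\ge e^{-1}W(x,v+v_0)$. By (12), $\psi_v$ is bounded on $\{v\ge1\}$, so $W(x,v+v_0)\ge W(x,v)/C$. Finally, $F=J$ and $\Theta=\theta$ for $|y|\le M$. □

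Combining the two constructions gives our first main result.

**Proposition 6.** *Estimate (1) holds uniformly for $q\ge1$ and $|\ln(S/K)|\le Mq^2$.*

**Proof.** Proposition 5 bounds the discount from below. If $M^2v>\tau_0$, Proposition 4 with $\ell=M$ bounds it from above, because $U_\infty\le U_{100M}$. Otherwise $v$ is bounded, and $U_\infty\le e^{x/2}$ suffices. □

### 3.3. A maximum jump size

DKM suggest a cap on jumps as a further restriction on price paths. Near the money, the jumps in (15) are small for as long as the remaining budget is large. A cap $\delta$ matters only over a final portion of the budget, of order $\delta^{-2}$. Our second main result makes this precise.

**Proposition 7.** *Estimate (2) holds uniformly for $q\ge1$, $0<\delta\le1$ and $|\ln(S/K)|\le Mq$.*

**Proof.** *The price process.* Put $\ell=\delta/100$. If $\ell^2v\le\max\{\tau_0,M^2\}$, then $\delta q\le C$. The required upper bound on $U_\delta$ then follows from (4) and (5) with $b=0$.

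Otherwise $|y|\le M/\sqrt v\le\ell$, and Proposition 4 applies. We have $J\ge\frac18$, $\theta(y)\ge3-Cy^2\ge3-C/v$, and $1\le\ell^2v\le v$. Hence
$$U_\delta(x,v)\le C\ell\,(\ell^2v)^{-3/2}e^{x/2-v/8}\le C\delta^{-2}q^{-3}e^{x/2-v/8}.$$
Since $\delta q\ge1$ in this case, this is the required bound.

*The hedge.* We use a potential that changes regime at budget $\delta^{-2}$. For $u>0$, let
$$\omega(u)=\min\Big\{\delta\sqrt u,\ \frac1{\delta\sqrt u}\Big\},\qquad\kappa(u)=\begin{cases}1,&\delta^2u\le1,\\3,&\delta^2u>1,\end{cases}\qquad\lambda(u)=\frac{1-\omega(u)/2}{\kappa(u)}.$$
Put $s(v)=\int_0^v\lambda(u)\,du$, so that $v/6\le s(v)\le v$. Integration gives $s=v(1-\omega/3)$ for $\delta^2v\le1$, and $s=\frac v3(1-\omega+2\omega^2)$ for $\delta^2v>1$. Consequently,
$$\frac1{2s(u)}=\frac{\kappa(u)}{2u}+O\Big(\frac{\omega(u)}u\Big),\qquad\int_0^\infty\frac{\omega(u)}u\,du=4.\tag{18}$$
For $v\ge1$, and a constant $C_1$ to be chosen, define
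$$H(x,s)=\max_{|b|\le1/2}\Big\{bx-\frac{b^2s}2\Big\},\qquad A(v)=\int_1^v\Big(\frac1{2s(u)}+\frac{C_1\omega(u)}u+\frac{36}{u^2}\Big)du,$$
$$\psi(x,v)=\frac v8+H(x,s(v))+A(v).$$
Then $\psi_x$ equals the maximizer $b$, and $\psi\ge|x|/2$ because $s(v)\le v$.

Let $0<|r|\le\delta$ and $v-r^2\ge1$. Write $s=s(v)$, $s_-=s(v-r^2)$ and $\Delta=s-s_-\in[0,r^2]$. For $|\beta|\le\frac12$, strong concavity gives $\beta x-\beta^2s/2\le H(x,s)-s(\beta-b)^2/2$. Therefore
$$\beta(x+r)-\frac{\beta^2s_-}2\le H(x,s)+br+\frac{b^2\Delta}2+(\beta-b)(r+b\Delta)-\frac{s_-}2(\beta-b)^2.$$
The last two terms sum to at most $(r+b\Delta)^2/(2s_-)\le r^2(1+3\delta|b|)/(2s_-)$. Maximizing over $\beta$ bounds $H(x+r,s_-)$. It follows that $\Gamma(r)$ is at least the average over $u\in[v-r^2,v]$ of
$$\frac18-\frac{b^2\lambda(u)}2-h(b,r)+A'(u)-\frac{1+3\delta|b|}{2s_-}.$$
For such $u$ we have $s_-\ge u/12$ and $s(u)-s_-\le1$, so $1/(2s_-)\le1/(2s(u))+36/u^2$. The expression is thus at least
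$$\Big[\frac18-\frac{b^2\lambda(u)}2-h(b,r)-\frac{18\delta|b|}u\Big]+\frac{C_1\omega(u)}u.\tag{19}$$

Suppose $\delta^2u\le1$. The mixed derivative $h_{br}$ is bounded on $[-\frac12,\frac12]\times[-1,1]$, and $h(0,r)\le h(0,0)$. Hence $h(b,r)\le\frac18-\frac{b^2}2+C\delta|b|$. The bracket in (19) is at least
$$\frac{\omega b^2}4-C\delta|b|\ge-\frac{C\delta^2}\omega=-\frac{C\omega}u.$$

Suppose $\delta^2u>1$. By Proposition 2 and (10), the bracket is at least
$$\frac{\omega b^2}{12}-\frac{18\delta|b|}u\ge-\frac{C\delta^2}{\omega u^2}=-\frac{C\delta^4\omega}u\ge-\frac{C\omega}u.$$

A large $C_1$, independent of $\delta$, therefore makes $\Gamma\ge0$, and Proposition 1 applies with $v_0=1$. By (18),
$$A(v+1)\le\tfrac12\ln v+\ln(1+\delta^2v)+C.$$
Also $H(x,s(v+1))\le3x^2/v\le3M^2$. Hence
$$U_\delta(x,v)\ge\frac{e^{x/2-v/8}}{C\sqrt v\,(1+\delta^2v)},$$
which completes the proof. □

### 3.4. Comparison with Black–Scholes

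The *implied variance* of a call price is the total variance $\sigma^2$ at which the Black–Scholes formula returns that price. With $t=t(y)$, define
$$a(y)=4J(y)+2\sqrt{4J(y)^2-y^2}=\frac{\big(\sqrt{e^{2t}-1-2t}+\sqrt{e^{-2t}-1+2t}\,\big)^2}{8t^2}.$$

**Proposition 8.** *As $q\to\infty$, uniformly for $y=\ln(S/K)/q^2\in[-M,M]$, the implied variance of $V^*$ is*
$$\sigma^2=a(y)\,q^2+\frac{8a(y)^2\,(\theta(y)-1)}{a(y)^2-4y^2}\,\ln q+O(1).\tag{20}$$
*At the money this is $q^2+16\ln q+O(1)$. Uniformly for $0<\delta\le1$ and $|\ln(S/K)|\le Mq$, the implied variance of $V_\delta$ is*
$$\sigma^2=q^2+16\ln(1+\delta q)+O(1).\tag{21}$$

**Proof.** Expand the square in (4). When $\sigma\ge1$ and $|x|/\sigma^2$ is at most a constant less than $\frac12$, this gives
$$\frac x2-\ln U_{BS}(x,\sigma^2)=\frac{\sigma^2}8+\frac{x^2}{2\sigma^2}+\ln\sigma+O(1).\tag{22}$$
The number $a=a(y)$ solves $a/8+y^2/(2a)=J(y)$, and $a>4J(y)>2|y|$. For large $q$ we may therefore insert $\sigma^2=aq^2+z$, with $|z|\le q$, into (22). Its right side becomes
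$$q^2J(y)+\Big(\frac18-\frac{y^2}{2a^2}\Big)z+\ln q+O(1).$$
The coefficient of $z$ is positive and bounded away from zero. By Proposition 6, the value to be matched is $q^2J(y)+\theta(y)\ln q+O(1)$. Since $U_{BS}$ is strictly decreasing in $\sigma$, (20) follows.

For (21), take $\sigma^2=q^2+z$ with $|z|\le q$. The right side of (22) is then $(q^2+z)/8+\ln q+O(1)$. Compare with Proposition 7 in the same way. □

Table 2 gives some values. Away from the money, jumps raise the implied volatility by a fixed proportion. At the money that proportion tends to zero, and the logarithmic term is the leading correction.

**Table 2.** The worst case for large budgets.

| Jump size $4t$ | $\ln(S/K)/q^2$ | Limit of $\sigma/q$ | Exponent $\theta$ |
|---|---|---|---|
| 0 | 0 | 1 | 3 |
| 2 | 0.088 | 1.03 | 2.82 |
| 4 | 0.203 | 1.12 | 2.43 |
| 8 | 0.728 | 1.55 | 1.79 |

## 4. Concluding remarks

For large budgets and log-moneyness $O(q^2)$, we have found the order of the largest possible improvement on Merton's bound. One explicit price process limits every hedge, and an explicit hedge reaches that limit up to a constant factor.

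**Regret minimization.** DKM measure a strategy with unit initial wealth by the fraction of $\max\{1,S_N\}$ that it guarantees when $S_0=1$. Splitting wealth equally between stock and bond, and never trading, guarantees $\frac12$. Since $\max\{1,S_N\}$ is the payoff of a bond plus a call, the best guarantee is $\beta^*=1/(1+V^*(1,1,q^2))$. By Proposition 6, for $q\ge1$ the entire gain from dynamic trading is
$$\beta^*-\tfrac12\asymp q^{-3}e^{-q^2/8}.$$

**Why the exponent is three.** The following heuristic is not used in the proofs. For small $b$ and $r$,
$$h(b,r)\approx\frac18-\frac{b^2}2+\frac{br}{12}-\frac{r^2}{192}.$$
The adversary gains $b^2/3$ over a continuous path by choosing $r=8b$. Writing $U_\infty=e^{x/2-v/8}f$, this suggests
$$f_v=\frac12f_{xx}-\frac13\frac{f_x^2}f.$$
A power transformation, of the kind used by Zariphopoulou (2001), makes the equation linear: $f^{1/3}$ solves the heat equation. So the worst case behaves like the cube of a heat kernel, where Black–Scholes gives the heat kernel itself.

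**Future research.** We have not proved that the ratio of the two sides of (1) converges. Our constants are not explicit, so the results do not replace DKM's numerical method for small budgets. It also remains to treat strikes for which $|\ln(S/K)|/q^2$ tends to infinity.

## References

Abernethy, J., Bartlett, P.L., Frongillo, R.M., Wibisono, A., 2013. How to hedge an option against an adversary: Black–Scholes pricing is minimax optimal. In: Advances in Neural Information Processing Systems 26.

Abernethy, J., Frongillo, R.M., Wibisono, A., 2012. Minimax option pricing meets Black–Scholes in the limit. arXiv:1202.2585.

Armstrong, S.N., Zeitouni, O., 2016. Local asymptotics for controlled martingales. Ann. Appl. Probab. 26, 1467–1494.

Bahadur, R.R., Ranga Rao, R., 1960. On deviations of the sample mean. Ann. Math. Stat. 31, 1015–1027.

Berend, D., Kontorovich, A., 2013. On the concentration of the missing mass. Electron. Commun. Probab. 18.

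Black, F., Scholes, M., 1973. The pricing of options and corporate liabilities. J. Polit. Econ. 81, 637–654.

Cox, J., Ross, S., Rubinstein, M., 1979. Option pricing: a simplified approach. J. Financ. Econ. 7, 229–263.

DeMarzo, P.M., Kremer, I., Mansour, Y., 2006. Online trading algorithms and robust option pricing. In: Proceedings of the 38th ACM Symposium on Theory of Computing, pp. 477–486.

DeMarzo, P.M., Kremer, I., Mansour, Y., 2016. Robust option pricing: Hannan and Blackwell meet Black and Scholes. J. Econ. Theory 163, 410–434.

Forde, M., Jacquier, A., 2011. The large-maturity smile for the Heston model. Finance Stoch. 15, 755–780.

Gofer, E., Mansour, Y., 2011. Pricing exotic derivatives using regret minimization. In: Algorithmic Game Theory, pp. 266–277.

Gurel-Gurevich, O., Peres, Y., Zeitouni, O., 2014. Localization for controlled random walks and martingales. Electron. Commun. Probab. 19. arXiv:1309.4512.

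Jaakkola, T.S., Jordan, M.I., 2000. Bayesian parameter estimation via variational methods. Stat. Comput. 10, 25–37.

Kearns, M., Saul, L., 1998. Large deviation methods for approximate probabilistic inference. In: Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence, pp. 311–319.

Merton, R.C., 1973. Theory of rational option pricing. Bell J. Econ. Manag. Sci. 4, 141–183.

Stolyarov, D., Vasyunin, V., Zatitskiy, P., Zlotnikov, I., 2021. Sharp moment estimates for martingales with uniformly bounded square functions. arXiv:2102.11568.

Tehranchi, M.R., 2009. Asymptotics of implied volatility far from maturity. J. Appl. Probab. 46, 629–650.

Zariphopoulou, T., 2001. A solution approach to valuation with unhedgeable risks. Finance Stoch. 5, 61–82.
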